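\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}

\title{Nonparametric estimation of a hidden stochastic model at a nearly parametric rate:
a phase transition at persistence one half, with application to the Stochastic Volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear autoregression is observed through additive noise, and its autoregression function is only
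known to lie in a Gevrey class. For Gaussian or log-chi-square noise, the known deconvolution rates on such
(non-analytic) classes are slower than every power of the sample size $n$. We show that the rate
$n^{-1/2+o(1)}$ is attainable in uniform norm, however smooth the noise is, when the innovations are bounded
with power-type edges and the average slope of the autoregression function is at least $1/2$. The innovation
law is known up to scale, and the estimator minimizes a deconvolution contrast on blocks of growing length.

The value $1/2$ is a sharp threshold. Below it, the minimax rate on the Gevrey class of order $\gamma>1$ is
$\exp\{-(\log n)^{1/\gamma+o(1)}\}$, and the same estimator attains it. We also prove that the gain disappears
for Gaussian innovations and that, in general, blocks of fixed length cannot provide it.
\end{abstract}

\section{Introduction}

We consider the \emph{hidden stochastic model}
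\begin{equation}\label{mod}
\left\{\begin{array}{l}
Y_i=X_i+\eps_i,\\
X_{i+1}=b_0(X_i)+\sigma_0\,\xi_{i+1},
\end{array}\right.
\end{equation}
where the sequences $(\eps_i)$ and $(\xi_i)$ are i.i.d., centered and mutually independent, and $\E\xi_1^2=1$.
The law of $\eps_1$ and the law $\nu$ of $\xi_1$ are known. The chain $(X_i)_{i\in\mathbb Z}$ is stationary.
From $Y_1,\dots,Y_n$ we wish to recover $\theta_0=(b_0,\sigma_0)$.

When $b_0$ is known up to a finite-dimensional parameter, contrast minimization combined with deconvolution
gives the rate $n^{-1/2}$ under integrability conditions. This was shown by Comte and Taupin \cite{CT01},
Dedecker, Samson and Taupin \cite{DST} and El Kolei \cite{EK}; see also \cite{EP}. The contrast of \cite{EK}
estimates the $\mathbb L_2$ distance between $bf_\theta$ and $b_0f_{\theta_0}$, where $f_\theta$ is the stationary
density. It exploits the fact that the model itself supplies $f_\theta$.

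Without a parametric form, the available results are much weaker. Franke, H\"ardle and Kreiss \cite{FHK} and
Comte, Lacour and Rozenholc \cite{CLR} estimate $b_0$ by a ratio of two deconvolution estimators built on the
pairs $(Y_i,Y_{i+1})$. Lacour \cite{Lac} treats the transition density in the same way, and \cite{ESZ} is a
survey. The rates are those of independent data. For Gaussian and log-chi-square noise, they are logarithmic
under finite smoothness. They remain slower than every power of $n$ when the Fourier transforms of the targets
decay like $\exp(-|t|^{1/\gamma})$ with $\gamma>1$. Polynomial rates appear only for analytic targets. For
independent data, such slow rates are known to be unavoidable \cite{FT,BT}. For hidden chains, Lacour
\cite{Lac} points out that lower bounds are missing for supersmooth noise. The accepted picture, recalled in
\cite[Remark 1]{EK}, is that the smoothness of the noise governs the rate.

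We show that in model (\ref{mod}) the rate can be governed by the dynamics instead. Suppose that the innovations
are bounded, for instance uniform, Beta or truncated Gaussian. The chain then lives on an interval $I$, and we
call the ratio of lengths $\rho=|b_0(I)|/|I|$ its \emph{persistence}. For monotone $b_0$, this is the average of
$|b_0'|$ over $I$. For Gaussian or log-chi-square noise, the minimax risk over the Gevrey class of order
$\gamma>1$ turns out to be
\[
n^{-1/2+o(1)}\quad\text{if }\rho\ge\tfrac12,\qquad\qquad
\exp\{-(\log n)^{1/\gamma+o(1)}\}\quad\text{if values }\rho<\tfrac12\text{ are allowed}.
\]
Above the threshold, the parametric assumption of \cite{EK} can therefore be dropped at the cost of a factor
$n^{o(1)}$. To our knowledge, neither this rate nor the threshold has been observed before. Temporal dependence
is known to help with \emph{identification} in such models \cite{HS,GLL}. Here it changes the degree of
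ill-posedness.

\medskip
\textbf{Applications:} We treat the nonlinear versions of the two examples of \cite{EK}.

\emph{(i) Autoregression with Gaussian measurement noise:} this is (\ref{mod}) with
$\eps_i\sim\mathcal N(0,\sigma_\eps^2)$.

\emph{(ii) Stochastic Volatility (SV) model:} the returns are $R_i=\exp(X_i/2)\zeta_i$, with $\zeta_i$ i.i.d.\
standard Gaussian. Then $Y_i=\log R_i^2-\E\log\zeta_1^2$ satisfies (\ref{mod}) with a centered log-chi-square noise.

\medskip
\textbf{Organization of the paper:} Section \ref{proc} defines the estimator and Section \ref{results} states its
properties. Section \ref{appli} contains the examples and a comparison with other methods. The proofs are in the
appendices.

\medskip
\textbf{Notations:} For an interval $K$, $|K|$ is its length and $|g|_{j,K}=\sup_K|g^{(j)}|$. We write $\E_\theta$
for the stationary expectation under $\theta$, $\E_0$ for $\E_{\theta_0}$, and $\|\cdot\|_1$ for the $\mathbb L_1$
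norm. The letters $C$ and $c$ denote positive constants which may change from line to line. In the upper bounds,
they depend only on $\Theta$ and on the laws of $\eps_1$ and $\xi_1$.

\subsection{Procedure: Block contrast estimator}\label{proc}

\textbf{Some assumptions.} Fix $\phi\in(1/2,1)$, $M\ge1$, $\gamma\ge1$ and $0<\sigma_{\min}\le\sigma_{\max}$.

\medskip\noindent
\textbf{(P)} (Parameter space): $\Theta$ is the set of pairs $\theta=(b,\sigma)$ with
$\sigma\in[\sigma_{\min},\sigma_{\max}]$, $b\in C^\infty(\R)$ and
\[
|b(0)|\le M,\qquad |b|_{1,\R}\le\phi,\qquad |b|_{j,\R}\le M^j(j!)^\gamma\quad(j\ge2).
\]
\textbf{(N)} (Noise): for some $A\ge1$ and all $j\ge1$, $(\E|\eps_1|^j)^{1/j}\le Aj^A$.

\medskip
Except in Proposition \ref{gauss}, $\nu$ has compact support, with extreme points $a_-<0<a_+$. The map
$K\mapsto b(K)+\sigma[a_-,a_+]$ contracts compact intervals in the Hausdorff metric. We denote its fixed point
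by $I_\theta$ and set
\[
J_\theta=b(I_\theta),\qquad \rho(\theta)=|J_\theta|/|I_\theta|,\qquad
\Theta_\rho=\{\theta\in\Theta:\rho(\theta)\ge\rho\}.
\]
The stationary chain takes its values in $I_\theta$, and $I_\theta\subset[-U,U]$ with
$U=(M+\sigma_{\max}\max|a_\pm|)/(1-\phi)$. Since $|I_\theta|=|J_\theta|+\sigma(a_+-a_-)$,
\begin{equation}\label{cover}
\rho(\theta)\ge\tfrac12\iff|J_\theta|\ge\sigma(a_+-a_-)\iff I_\theta=(J_\theta+\sigma a_-)\cup(J_\theta+\sigma a_+).
\end{equation}

\textbf{The procedure.} Define polynomials by $u_0=1$ and
$u_\ell(y)=y^\ell-\sum_{j<\ell}\binom\ell j\E[\eps_1^{\ell-j}]\,u_j(y)$. By induction,
$\E u_\ell(x+\eps_1)=x^\ell$. This is the classical deconvolution of moments, as in \cite{HNIP}.

A \emph{word} is a finite sequence $w=(w_0,\dots,w_k)$ of nonnegative integers, and its size is
$|w|=\sum_j(w_j+1)$. There are $2^{s-1}$ words of size $s$. The role of $bf_\theta$ in \cite{EK} is now played by
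the family of joint moments
\[
l_\theta(w)=\E_\theta\Big[\prod_{j=0}^kX_{-j}^{w_j}\Big],\qquad\text{with norm}\qquad
\|l\|^2=\sum_w\lambda_{|w|}^2\,l(w)^2,\qquad \lambda_s=e^{-s(\log s)^2}.
\]
Let $s_n=\lfloor\log n\rfloor$, $\Y_i=(Y_i,\dots,Y_{i-s_n+1})$ and $u_w(\Y_i)=\prod_ju_{w_j}(Y_{i-j})$. The contrast is
\[
\mathbf P_nm_\theta=\frac1{n-s_n+1}\sum_{i=s_n}^nm_\theta(\Y_i),\qquad
m_\theta(\Y_i)=\sum_{|w|\le s_n}\lambda_{|w|}^2\big\{l_\theta(w)^2-2\,l_\theta(w)\,u_w(\Y_i)\big\}.
\]
We have $\E_0u_w(\Y_i)=l_{\theta_0}(w)$. Hence
$\E_0m_\theta(\Y_i)=\|l_\theta-l_{\theta_0}\|_n^2-\|l_{\theta_0}\|_n^2$, where $\|\cdot\|_n$ is the norm restricted
to $|w|\le s_n$. Our estimator is any measurable solution of
\begin{equation}\label{est}
\widehat\theta_n=(\widehat b_n,\widehat\sigma_n)\in\arg\min_{\theta\in\Theta}\mathbf P_nm_\theta .
\end{equation}

\begin{remark}
The contrast contains no bandwidth, and the estimator does not use the value of the persistence. The noise need
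not have a density, and its characteristic function may vanish.
\end{remark}

\subsection{Asymptotic properties of the Block contrast estimator}\label{results}

The upper bound requires that $\nu$ does not fade out smoothly at the two ends of its support.

\medskip\noindent
\textbf{(E)} (Edges): for each $a\in\{a_-,a_+\}$ there are an integer $r\ge0$, a polynomial $Q$ and $\kappa>0$ such that
\[
\Big|\int(Q\psi)^{(r)}\,d\nu\Big|\ge\kappa\qquad\text{for all }\psi\in C^\infty([a_-,a_+])\text{ with }\psi(a)=\max|\psi|=1 .
\]
The lower bounds are proved in a more concrete setting.

\medskip\noindent
\textbf{(B)} (Beta-type innovations): $\nu$ has density $(t-a_-)^{\alpha-1}(a_+-t)^{\beta-1}v(t)$ on $(a_-,a_+)$,
where $\alpha,\beta>0$ and $v$ is positive and real analytic on $[a_-,a_+]$.

\noindent
\textbf{(S)} (Supersmooth noise): $\eps_1$ has a positive density $f_\eps$ with $\|f_\eps^{(j)}\|_1\le A^jj!$ for all
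$j$, and $\E[(f_\eps'/f_\eps)^4(\eps_1)]<\infty$.

\medskip
Condition \textbf{(B)} implies \textbf{(E)} (Proposition \ref{examples}), and both of our applications satisfy
\textbf{(N)} and \textbf{(S)}. The loss is
\[
\Delta(\theta,\theta_0)=|b-b_0|_{0,I_{\theta_0}}+|\sigma-\sigma_0| .
\]

\begin{theorem}\label{upper}
Under \textbf{(P)}, \textbf{(N)} and \textbf{(E)}, for $n$ large enough,
\[
\sup_{\theta_0\in\Theta_{1/2}}\E_0\big[\Delta(\widehat\theta_n,\theta_0)^2\big]^{1/2}
\le n^{-1/2}\exp\big\{C(\log\log n)^{2\gamma}(\log\log\log n)^2\big\}=n^{-1/2+o(1)} .
\]
\end{theorem}

For $0\le\rho<\phi$, let
$\mathcal R_n(\rho)=\inf_{\tilde b}\sup_{\theta\in\Theta_\rho}\E_\theta|\tilde b-b|_{0,I_\theta}$, where the infimum
is over all estimators based on $Y_1,\dots,Y_n$.

\begin{theorem}\label{threshold}
Assume \textbf{(P)}, \textbf{(N)}, \textbf{(B)} and \textbf{(S)}.
\begin{enumerate}
\item[(i)] If $\rho\ge1/2$, then for $n$ large enough
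\[
n^{-1/2}\exp\{c(\log\log n)^2\}\le\mathcal R_n(\rho)\le n^{-1/2}\exp\{(\log\log n)^{2\gamma+o(1)}\}.
\]
\item[(ii)] If $\rho<1/2$ and $\gamma>1$, then $\mathcal R_n(\rho)=\exp\{-(\log n)^{1/\gamma+o(1)}\}$.
\end{enumerate}
The estimator (\ref{est}) attains both upper bounds.
\end{theorem}

By (i), the factor $n^{o(1)}$ cannot be replaced by a power of $\log n$. For analytic classes ($\gamma=1$), the
exponent $2$ of $\log\log n$ is exact.

\begin{corollary}\label{coro}
Under the assumptions of Theorem \ref{upper}, uniformly in $\theta_0\in\Theta_{1/2}$ and for each fixed $j$,
$\E_0|\widehat b_n-b_0|_{j,I_{\theta_0}}\le n^{-1/2+o(1)}$. If moreover $\nu$ has a density of bounded variation,
the stationary density satisfies $\E_0\|f_{\widehat\theta_n}-f_{\theta_0}\|_1\le n^{-1/2+o(1)}$.
\end{corollary}

We now outline the proof of Theorem \ref{upper}; the details are in Appendix \ref{appB}. The vector $l_{\theta_0}$
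is estimated at the rate $n^{-1/2}$, so the task is to recover $\theta$ from $l_\theta$ in a stable way. Let
$h=b_0-b$ have size $\delta$. Gevrey regularity allows $h$ to oscillate at a frequency $\omega$ which is a power of
$\log(1/\delta)$. Direct deconvolution at this frequency costs a factor $e^{c\omega}$ or more, which is too much.
Two observations avoid this cost.

First, \emph{the past is a good instrument}. Averaging $h$ over one innovation reduces it only by a power of
$\omega$, because the edges of $\nu$ read the values $h(b_0(x)+\sigma_0a_\pm)$. By (\ref{cover}), every value of $h$
is read in this way exactly when $\rho\ge1/2$. Composition with $b_0$ then multiplies the frequency by about $\phi$
or less. After $O(\log\omega)$ steps back in time the oscillation has become slow, and the total loss is only
$\exp(-C\log^2\omega)$. This produces a polynomial $H$ of low degree in $(X_0,X_{-1},\dots)$ which correlates with
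$h(X_0)$.

Second, \emph{the approximation error cancels}. If $p$ is a polynomial close to $b$, then
\begin{equation}\label{key}
(\E_0-\E_\theta)\big[H\,(X_1-p(X_0))\big]=\E_0[H\,h(X_0)]+(\E_0-\E_\theta)\big[H\,(b-p)(X_0)\big].
\end{equation}
The last term is the difference of two nearby expectations, so it carries a factor $\delta$. It is therefore enough
to approximate $b$ within $\exp(-C\log^2\omega)$, rather than within $\delta$.

Lagged observations serve as instruments in the identification argument of \cite{HS}, and matching a biased
statistic to its value under the model is the principle of indirect inference \cite{GMR}. The covering property
(\ref{cover}) is familiar from Bernoulli convolutions \cite{PSS}. In the lower bound (ii), the use of two opposite
oscillating perturbations is borrowed from \cite{GPVW}.

\section{Applications}\label{appli}

We begin with the admissible innovations.

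\begin{proposition}\label{examples}
Condition \textbf{(E)} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\nu$ has atoms at $a_-$ and $a_+$;
\item[(b)] $\nu$ has a density of bounded variation with nonzero one-sided limits at $a_-$ and $a_+$;
\item[(c)] \textbf{(B)} holds, even with $v$ only positive and $C^\infty$ on $[a_-,a_+]$.
\end{enumerate}
\end{proposition}

Thus Theorem \ref{upper} covers censored laws and most truncated laws. Theorem \ref{threshold} covers the uniform
law, all Beta laws, and Gaussian or Student laws truncated at any level, after standardization.

\subsection{Contrast estimator for the autoregression with Gaussian measurement noise}

Here the $u_\ell$ are Hermite polynomials: $\sum_\ell u_\ell(y)t^\ell/\ell!=\exp(ty-\sigma_\eps^2t^2/2)$. Conditions
\textbf{(N)} and \textbf{(S)} are checked in Appendix \ref{noises}. Both theorems apply for every value of
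$\sigma_\eps^2>0$. By comparison, the contrast of \cite{EK} is defined only when the variance of the hidden chain
exceeds $\sigma_\eps^2$.

\subsection{Contrast estimator for the SV model}

Since $\E|\zeta_1|^{2t}=2^t\Gamma(\frac12+t)/\sqrt\pi$, the statistics $u_\ell(Y_i)$ are obtained from the returns by
\[
\sum_{\ell\ge0}u_\ell(Y_i)\frac{t^\ell}{\ell!}=\frac{\sqrt\pi\,|R_i|^{2t}}{2^t\,\Gamma(\frac12+t)} .
\]
Again \textbf{(N)} and \textbf{(S)} hold (Appendix \ref{noises}). Take truncated Gaussian innovations and
$1/2\le b_0'\le\phi$. Then the dynamics of the log-volatility, the scale $\sigma_0$ and the density of the
log-volatility are all estimated at the rate $n^{-1/2+o(1)}$. Volatility is usually found to be persistent: the
slopes fitted in \cite{EK} for the FTSE and the S\&P500 are $0.69$ and $0.78$.

\subsection{Comparison with other methods and models}

The estimators of \cite{FHK,CLR,Lac,EK} rely on the law of two consecutive observations. Even above the threshold,
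the law of a block of fixed length does not contain enough information.

\begin{proposition}\label{blocks}
Assume \textbf{(P)}, \textbf{(B)} and \textbf{(S)}, and fix $k\ge1$. For $n$ large there are
$\theta_\pm=(b_\pm,\sigma)\in\Theta_{1/2}$ such that the two laws of $(Y_1,\dots,Y_k)$ are within $n^{-2}$ in total
variation, while
\[
|b_+-b_-|_{0,\,I_{\theta_+}\cap I_{\theta_-}}\ge\exp\{-C(\log n)^{k/\gamma}\}.
\]
In particular, if $\gamma>k$, no polynomial rate is possible from $n$ independent blocks of length $k$.
\end{proposition}

Some condition on the innovations is also necessary. Persistence alone does not suffice.

\begin{proposition}\label{gauss}
Assume \textbf{(P)} with $\gamma>1$ and \textbf{(S)}, and let $\xi_1$ be standard Gaussian. For every
$\rho\in[0,\phi)$, the minimax risk for estimating $b(0)$ over $\{\theta\in\Theta:b'\ge\rho\}$ is at least
$\exp\{-(\log n)^{1/\gamma+o(1)}\}$.
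\end{proposition}

\subsection{Summary and Conclusions}

With bounded innovations and persistence at least $1/2$, the hidden dynamics can be estimated without a parametric
form at almost the parametric rate, whatever the smoothness of the noise. Under supersmooth noise and on non-analytic
Gevrey classes, lower persistence or Gaussian innovations rule out every polynomial rate.

These results are asymptotic. The constants deteriorate as the edges of $\nu$ become faint, and we make no claim
about small samples or about the cost of computing (\ref{est}). We leave open the exact exponent of $\log\log n$ in
Theorem \ref{threshold}(i) when $\gamma>1$, the case of finitely many derivatives, and the case of an unknown law $\nu$.

\appendix

\section{Preliminary tools}\label{appA}

We use the following classical facts (see \cite{Che}). Let $p$ be a polynomial of degree at most $D$, with $D\ge1$.
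\begin{itemize}
\item \emph{Markov's inequality:} $|p|_{1,K}\le2D^2|p|_{0,K}/|K|$.
\item \emph{Coefficients:} if $K\subset[-U,U]$ and $|K|\ge c$, the absolute values of the coefficients of $p$ sum to at
most $C^D|p|_{0,K}$. This follows by expanding $p$ in the Chebyshev polynomials of $K$.
\item \emph{Jackson's theorem:} if $K\subset[-U,U]$, $g\in C^m(K)$ and $D\ge2m$, some polynomial of degree at most $D$
is within $(\pi U/D)^m|g|_{m,K}$ of $g$ on $K$.
\end{itemize}
Apply Jackson's theorem to $b'$ with $m=\lfloor cD^{1/\gamma}\rfloor$ and integrate. For every $b$ as in \textbf{(P)}
and every $D\ge2$, we obtain a polynomial $p$ of degree at most $D$ with
\begin{equation}\label{approx}
|b-p|_{0,[-U,U]}+|b-p|_{1,[-U,U]}\le e_D:=C\exp(-cD^{1/\gamma}).
\end{equation}

\begin{lemma}[Interpolation]\label{interp}
Let $m\ge1$ and $\omega\ge2m/|K|$. If $|g|_{0,K}\le B$ and $|g|_{m,K}\le B\omega^m$, then
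$|g|_{j,K}\le3B(m^2\omega)^j$ for $0\le j\le m$.
\end{lemma}

\begin{proof}
Put $s=(m!)^{1/m}/\omega\in[1/\omega,m/\omega]$. Each point of $K$ lies in a subinterval of length $2s$. Let $T$ be
the Taylor polynomial of $g$ of degree $m-1$ at the center of this subinterval. There,
\[
|g^{(j)}-T^{(j)}|\le B\omega^m\frac{s^{m-j}}{(m-j)!}=\frac{B\,m!}{(m-j)!\,s^j}\le B(m\omega)^j .
\]
The case $j=0$ gives $|T|\le2B$. Markov's inequality then gives $|T^{(j)}|\le2B(m^2/s)^j\le2B(m^2\omega)^j$.
\end{proof}

\begin{lemma}[Composition]\label{compo}
Let $b$ be as in \textbf{(P)}. If $|g|_{j,b(K)}\le B\omega^j$ for $0\le j\le m$, then
$|g\circ b|_{j,K}\le B(\phi\omega+2M^2m^\gamma)^j$ for $0\le j\le m$.
\end{lemma}

\begin{proof}
Put $\mu=2M^2m^{\gamma-1}$. For $1\le i\le m$ we have $i!\le m^{i-1}$, and hence $|b^{(i)}|/i!\le\phi\mu^{i-1}$. For
$1\le j\le m$, Fa\`a di Bruno's formula gives
\[
|(g\circ b)^{(j)}|\le\sum_{k=1}^j\frac{j!}{k!}\,B\omega^k\!\!\sum_{\substack{i_1+\dots+i_k=j\\ i_1,\dots,i_k\ge1}}\!\!\phi^k\mu^{j-k}
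\le B\sum_{k=1}^j\binom jk(\phi\omega)^k(m\mu)^{j-k}\le B(\phi\omega+m\mu)^j.\qedhere
\]
\end{proof}

\begin{lemma}[Coupling and small balls]\label{chain}
(a) Let $X$ and $X^0$ be the stationary chains under $\theta$ and $\theta_0$, driven by the same $(\xi_i)$. Then
$|X_i-X_i^0|\le C\Delta(\theta,\theta_0)$ almost surely.

(b) Suppose that \textbf{(E)} holds and $\theta\in\Theta_{1/2}$, or that \textbf{(B)} holds and $\theta\in\Theta$. Then
\[
\Pb_\theta(|X_0-x|\le t)\ge\exp\{-C\log^2(1/t)\}\qquad(x\in I_\theta,\ 0<t\le1/2).
\]
\end{lemma}

\begin{proof}
(a) Since $X_i^0\in I_{\theta_0}$, we have $|X_{i+1}-X^0_{i+1}|\le\phi|X_i-X_i^0|+C\Delta(\theta,\theta_0)$. Iterate
this inequality.

(b) Let $\mathcal A=\{a_-,a_+\}$ in the first case and $\mathcal A=[a_-,a_+]$ in the second. Then
$\nu([a-t,a+t])\ge ct^C$ for $a\in\mathcal A$ and $t\le1$. Under \textbf{(B)} this is clear. Under \textbf{(E)}, take for
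$\psi$ a bump function of width $t$ centered at $a$, which gives $\kappa\le Ct^{-r}\nu([a-t,a+t])$.

In both cases $I_\theta=b(I_\theta)+\sigma\mathcal A$. So there are $x_0=x,x_1,\dots$ in $I_\theta$ and
$t_0,t_1,\dots$ in $\mathcal A$ with $x_j=b(x_{j+1})+\sigma t_j$. If $|\xi_{-j}-t_j|\le ct$ for all
$j<k=\lceil C\log(1/t)\rceil$, then $|X_0-x|\le\sigma ct/(1-\phi)+2U\phi^k\le t$. By independence, this event has
probability at least $(ct^C)^k$.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{appB}

\subsection{Existence of the estimator and stochastic error}

By the Arzel\`a--Ascoli theorem, $\Theta$ is compact and metrizable for locally uniform convergence of $b$. By
Lemma \ref{chain}(a), the contrast is continuous in $\theta$. Hence a measurable minimizer exists. We claim that
\begin{equation}\label{stoch}
\sup_{\theta_0\in\Theta}\E_0\|l_{\widehat\theta_n}-l_{\theta_0}\|^2\le C/n .
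\end{equation}
Fix a word $w$ of size $s\le s_n$. Let $v_\ell=\sup_{|x|\le U}\E[u_\ell(x+\eps_1)^2]^{1/2}$ and $B=U+A(2s)^A$. For
$\ell\le s$, \textbf{(N)} gives $v_\ell\le B^\ell+\sum_{i=1}^\ell(sB)^iv_{\ell-i}$. By induction, $v_\ell\le(3sB)^\ell$.
Therefore $\E_0u_w(\Y_i)^2\le(Cs)^{Cs}$.

If $i'\ge i+s$, the variables $u_w(\Y_i)$ and $u_w(\Y_{i'})$ involve disjoint noise variables. Their covariance is
then that of $\prod_jX_{i-j}^{w_j}$ and $\prod_jX_{i'-j}^{w_j}$. Restarting the chain from $0$ at time $i$ makes the
second product independent of the first, and changes it by at most $sU^s\phi^{i'-i-s}$. So the covariance is at most
$2sU^{2s}\phi^{i'-i-s}$ in absolute value.

It follows that the empirical mean $\widehat l(w)$ of the $u_w(\Y_i)$ has variance at most $(Cs)^{Cs}/n$, and that
\[
\E_0\|\widehat l-l_{\theta_0}\|_n^2\le\frac1n\sum_{s\ge1}2^s\lambda_s^2(Cs)^{Cs}\le\frac Cn .
\]
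Since $\mathbf P_nm_\theta=\|l_\theta-\widehat l\|_n^2-\|\widehat l\|_n^2$, we have
$\|l_{\widehat\theta_n}-l_{\theta_0}\|_n\le2\|\widehat l-l_{\theta_0}\|_n$. The longer words contribute at most
$\sum_{s>s_n}2^{s+1}\lambda_s^2U^{2s}=o(1/n)$ to the squared norm. This proves (\ref{stoch}).

\subsection{First bounds, based on pairs}

The rest of the argument is deterministic. Fix $\theta_0,\theta\in\Theta$ and write
\[
I=I_{\theta_0},\quad J=J_{\theta_0},\quad h=b_0-b,\quad\delta=|h|_{0,I},\quad
\Delta=\Delta(\theta,\theta_0),\quad\tau=\|l_\theta-l_{\theta_0}\| .
\]
Let $D\ge2$. Let $F$ be a polynomial in consecutive states, whose monomials are words of size at most $CD$ and whose
coefficients have absolute sum at most $C^D$. By the definition of the norm,
\begin{equation}\label{cost}
|(\E_0-\E_\theta)F|\le e^{CD\log^2D}\,\tau .
\end{equation}

\emph{Frequency of $h$.} Let $\bar\delta\ge\delta$ be positive and let $N\ge\max(2,\log(1/\bar\delta))$ be an integer.
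Then $|h|_{N,I}\le2M^NN^{\gamma N}\le\bar\delta(CN^\gamma)^N$. Lemma \ref{interp} gives
\begin{equation}\label{freq}
|h|_{j,I}\le3\bar\delta\,(CN^{\gamma+2})^j\qquad(0\le j\le N).
\end{equation}

\emph{The scale.} By stationarity, $\sigma^2=\E_\theta[X_0^2-b^2(X_0)]$. With $p$ as in (\ref{approx}),
\[
\sigma_0^2-\sigma^2=(\E_0-\E_\theta)[X_0^2-p^2(X_0)]+(\E_0-\E_\theta)[(p^2-b^2)(X_0)]+\E_0[(b^2-b_0^2)(X_0)] .
\]
By (\ref{cost}) and Lemma \ref{chain}(a), $|\sigma-\sigma_0|\le e^{CD\log^2D}\tau+Ce_D\Delta+C\delta$. Choosing a fixed
$D$ with $Ce_D\le1/2$, we get
\begin{equation}\label{scale}
\Delta\le C(\delta+\tau).
\end{equation}

\emph{A slow bound.} Assume that Lemma \ref{chain}(b) applies to $\theta_0$. Then, for all $D\ge2$,
\begin{equation}\label{slow}
\delta^3\le e^{CD\log^2D}\,\tau+Ce_D .
\end{equation}
Indeed, $h(X_0)(X_1-b(X_0))$ has mean $\E_0h^2(X_0)$ under $\theta_0$ and mean $0$ under $\theta$. Replacing $b$ and
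$b_0$ by their approximations (\ref{approx}) and using (\ref{cost}), we get
$\E_0h^2(X_0)\le e^{CD\log^2D}\tau+Ce_D$. On the other hand, let $\delta>0$ and
$N=\max(2,\lceil\log(1/\delta)\rceil)$. By (\ref{freq}), $|h|\ge\delta/2$ at the points of $I$ within $cN^{-\gamma-2}$
of a maximizer of $|h|$. Lemma \ref{chain}(b) gives $\E_0h^2(X_0)\ge c\delta^2e^{-C\log^2N}\ge c\delta^3$.

\subsection{Construction of an instrument}

Let $d$ bound the degrees of the two polynomials $Q$ in \textbf{(E)}.

\begin{proposition}\label{instrument}
Assume \textbf{(E)}. There are constants $C_0$, $C$ and $N_0$ with the following property. Let
$\theta_0\in\Theta_{1/2}$, $N\ge N_0$, $\omega=N^{\gamma+3}$ and $m=\lceil C_0\log^2N\rceil$. Let $g$ be a smooth
function with
\[
|g|_{0,I}=1,\qquad |g|_{j,I}\le3\omega^j\quad(j\le m).
\]
Then there are $k\le C\log N$, exponents $w_0,\dots,w_{k-1}\le d$, and a polynomial $q$ of degree at most $Cm^\gamma$
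with $|q|_{0,I}\le2$, such that
\[
H=q(X_{-k})\prod_{i<k}X_{-i}^{w_i}\qquad\text{satisfies}\qquad\E_0[H\,g(X_0)]\ge e^{-2m}.
\]
\end{proposition}

\begin{proof}
We construct functions $g_0=g,g_1,\dots,g_k$, where $k=\lceil\log\omega/\log(1/\phi)\rceil\le C_1\log N$.

\emph{Step 1: reading a function at an edge.} Given $g_i$, not identically zero on $I$, define for $0\le\ell\le d$
\[
V_\ell(z)=\int(z+\sigma_0t)^\ell\,g_i(z+\sigma_0t)\,\nu(dt).
\]
For $z\in J$, only the values of $g_i$ on $I$ are involved. Let $x^*$ maximize $|g_i|$ on $I$. By (\ref{cover}),
$x^*=z^*+\sigma_0a$ with $z^*\in J$ and $a\in\{a_-,a_+\}$. Let $r,Q,\kappa$ be given by \textbf{(E)} for this $a$. Write
$Q((x-z^*)/\sigma_0)=\sum_{\ell\le d}Q_\ell x^\ell$, so that $\sum_\ell|Q_\ell|\le C$. The function
$\psi(t)=g_i(z^*+\sigma_0t)/g_i(x^*)$ is admissible in \textbf{(E)}, and
\[
\sum_{\ell\le d}Q_\ell V_\ell^{(r)}(z^*)=\sigma_0^{-r}g_i(x^*)\int(Q\psi)^{(r)}d\nu .
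\]
Hence there is $w_i\le d$ with
\begin{equation}\label{edge}
|V_{w_i}|_{r,J}\ge c\,|g_i|_{0,I}.
\end{equation}
Set $g_{i+1}=V_{w_i}\circ b_0$. Then $|g_{i+1}|_{0,I}=|V_{w_i}|_{0,J}$, because $b_0(I)=J$, and this quantity is positive
by (\ref{edge}). The Markov property gives
\begin{equation}\label{markov}
g_k(X_{-k})=\E_0\Big[g(X_0)\prod_{i<k}X_{-i}^{w_i}\,\Big|\,X_{-k}\Big].
\end{equation}

\emph{Step 2: the frequency decreases.} Put $B_i=3U^{di}$, $\omega_0=\omega$ and
$\omega_{i+1}=\phi(\omega_i+d)+2M^2m^\gamma$. By induction, Leibniz's rule and Lemma \ref{compo} give, for $j\le m$,
\begin{equation}\label{derivs}
|g_i|_{j,I}\le B_i\,\omega_i^j,\qquad|V_{w_i}|_{j,J}\le B_{i+1}(\omega_i+d)^j .
\end{equation}
Moreover $\omega_i\le\phi^i\omega+Cm^\gamma$, and so $\omega_k\le Cm^\gamma$. Whatever the value of $C_0\ge1$, for $N$
large we have $r\le m\le N$, $B_k\le e^m$ and $\omega_i+d\le2\omega$.

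\emph{Step 3: the amplitude decreases slowly.} By (\ref{derivs}), $|V_{w_i}|_{m,J}\le e^{-m}(2e^2\omega)^m$ for $i<k$.
By (\ref{cover}), $|J|\ge c$. We may thus apply Lemma \ref{interp} on $J$, with $B=\max(|g_{i+1}|_{0,I},e^{-m})$ and
frequency $2e^2\omega$. Together with (\ref{edge}), this yields
\[
\max\big(|g_{i+1}|_{0,I},e^{-m}\big)\ge c\,(2e^2m^2\omega)^{-r}|g_i|_{0,I}\ge N^{-C_2}|g_i|_{0,I}.
\]
Neither $C_1$ nor $C_2$ depends on $C_0$. We choose $C_0=C_1C_2+1$, so that $N^{-C_2k}>e^{-m}$. By induction,
$|g_i|_{0,I}\ge N^{-C_2i}>e^{-m}$ for all $i\le k$.

\emph{Step 4: the last function is almost a polynomial of low degree.} Let $\bar g=g_k/|g_k|_{0,I}$. By Steps 2 and 3,
$|\bar g|_{m,I}\le e^{2m}\omega_k^m\le(Cm^\gamma)^m$. Lemma \ref{interp} gives $|\bar g|_{1,I}\le Cm^{\gamma+2}$.
Lemma \ref{chain}(b) then gives, for $N$ large,
\[
\E_0\bar g^2(X_0)\ge\tfrac14e^{-C\log^2m}\ge2e^{-m}.
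\]
Jackson's theorem provides $q$ of degree at most $Cm^\gamma$ with $|\bar g-q|_{0,I}\le e^{-m}$. Thus $|q|_{0,I}\le2$ and
$\E_0[(q\bar g)(X_0)]\ge e^{-m}$. By (\ref{markov}) and stationarity,
$\E_0[Hg(X_0)]=|g_k|_{0,I}\,\E_0[(q\bar g)(X_0)]\ge e^{-2m}$.
\end{proof}

\subsection{End of the proof}

Let $\theta_0\in\Theta_{1/2}$. We show that, for $n$ large and all $\theta\in\Theta$,
\begin{equation}\label{stab}
\delta\le n^{-1}+\tau\exp\big\{C(\log\log n)^{2\gamma}(\log\log\log n)^2\big\}.
\end{equation}
Applied to $\theta=\widehat\theta_n$ and combined with (\ref{scale}) and (\ref{stoch}), this proves the theorem.

There is nothing to prove if $\delta\le\max(\tau,1/n)$. Let $\delta_*>0$ be a small constant. If $\delta\ge\delta_*$,
then (\ref{slow}) with a large fixed $D$ gives $\tau\ge c$, and so $\delta\le2U\le C\tau$. There remains the case
$\max(\tau,1/n)<\delta<\delta_*$, in which $\Delta\le C\delta$ by (\ref{scale}).

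Put $N=\lceil\log(1/\delta)\rceil$. Then $N\le1+\log n$, and $N$ is as large as we wish if $\delta_*$ is small. By
(\ref{freq}), Proposition \ref{instrument} applies to $g=h/\delta$. It provides $H$ with
\[
\E_0[H\,h(X_0)]\ge e^{-2m}\delta .
\]
Under the coupling of Lemma \ref{chain}(a), both chains stay in the interval $I'$ of points of $[-U,U]$ within $C\delta$
of $I$. On $I$, Markov's inequality gives $|q|+|q'|\le Cm^{2\gamma}$. On $[-U,U]$, the bound on the coefficients gives
$|q'|+|q''|\le C^{m^\gamma}$. Since $m^\gamma=o(N)$, we have $C^{m^\gamma}\delta\le1$. Hence $|q|+|q'|\le Cm^{2\gamma}$ on
$I'$. Regarding $H$ as a function on $(I')^{k+1}$, we obtain
\[
|H|+\sum_j|\partial_jH|\le C(kd+1)\,m^{2\gamma}U^{kd}\le e^m .
\]
Let $p$ be given by (\ref{approx}) with $D=\lceil C_3m^\gamma\rceil$. For $C_3$ large enough, the coupling yields
\[
\big|(\E_0-\E_\theta)[H\,(b-p)(X_0)]\big|\le Ce^me_D\,\delta\le\tfrac12e^{-2m}\delta .
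\]
The innovation $\xi_1$ is centered and independent of $H$, so identity (\ref{key}) holds. The polynomial
$F=H\,(X_1-p(X_0))$ satisfies the conditions of (\ref{cost}). Therefore
\[
\tfrac12e^{-2m}\delta\le|(\E_0-\E_\theta)F|\le e^{CD\log^2D}\,\tau .
\]
Since $m\le D\le C(\log\log n)^{2\gamma}$, this proves (\ref{stab}).\qed

\subsection{Proof of Corollary \ref{coro}}

For the derivatives, apply (\ref{freq}) with $\bar\delta=\delta+1/n$ and $N=\lceil\log n\rceil$. For the density, let
$f$ be the density of $\nu$, so that $f_\theta(x)=\E_\theta[\sigma^{-1}f((x-b(X_0))/\sigma)]$. Since $f$ has compact
support and bounded variation, $(z,\sigma)\mapsto\sigma^{-1}f((\cdot-z)/\sigma)$ is Lipschitz with values in
$\mathbb L_1$. Lemma \ref{chain}(a) then gives $\|f_\theta-f_{\theta_0}\|_1\le C\Delta$.\qed

\section{Proof of Theorem \ref{threshold}}\label{appC}

The upper bound in (i) follows from Theorem \ref{upper} and Proposition \ref{examples}. The upper bound in (ii) follows
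from (\ref{stoch}) and (\ref{slow}) with $D=\lfloor\log n/(\log\log n)^3\rfloor$.

For the lower bounds we use Le Cam's two-point bound \cite{Tsy}. If two laws are at total variation distance $V$ and a
real parameter differs by $\delta$ between them, then every estimator has mean absolute error at least $\delta(1-V)/2$
under one of them. We fix $\sigma$, put $\eta_i=\sigma\xi_i$, and denote the density of $\eta_i$ by $f_\eta$. We write
$n_x=f_\eps(\cdot-x)$. By \textbf{(S)}, $\|n_x-n_{x'}\|_1\le A|x-x'|$. Constants may now also depend on the auxiliary
objects fixed in each proof.

\subsection{Lower bound below the threshold}\label{below}

\emph{The two hypotheses.} Fix $\phi_0\in(\rho,1/2)$. Let $I$ and $J=\phi_0I$ be the intervals associated with the linear
map $x\mapsto\phi_0x$. Since $|J|<\sigma(a_+-a_-)$, the open interval $(\max J+\sigma a_-,\ \min J+\sigma a_+)\subset I$ is
not empty. Choose a compact interval $G$ inside it, with center $x_*$. For $x\in G$ and $z\in J$, the point $x-z$ stays in
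a compact subset of $(\sigma a_-,\sigma a_+)$. By \textbf{(B)},
\begin{equation}\label{ana}
|f_\eta^{(j)}(x-z)|\le C^{j+1}j!\qquad(x\in G,\ z\in J,\ j\ge0).
\end{equation}
Fix $\gamma'\in(1,\gamma)$ and a function $\chi$ supported in the interior of $G$, with $\chi(x_*)=1$ and
$|\chi^{(j)}|\le C^{j+1}(j!)^{\gamma'}$. Such functions exist, and Gevrey bounds are preserved under composition with
uniform constants; see \cite[Section 1.4]{Rod}. Put
\[
b_\pm(x)=\phi_0x\pm\delta\,\chi(x)\cos(\omega(x-x_*)),\qquad\delta=\exp(-C_4\,\omega^{1/\gamma}).
\]
We have $|\chi^{(i)}|\le C(M/2)^i(i!)^\gamma$ and $\omega^i\le e^{C\omega^{1/\gamma}}(M/2)^i(i!)^\gamma$. By Leibniz's rule,
the $j$th derivative of the perturbation is at most $C\delta e^{C\omega^{1/\gamma}}M^j(j!)^\gamma$. So $(b_\pm,\sigma)\in\Theta$
when $C_4$ and $\omega$ are large. Also $b_\pm(I)=J$ for small $\delta$, so both hypotheses have persistence $\phi_0$.

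\emph{The future depends analytically on the present.} For $z\in J$, let $\Lambda_z^k$ be the density of $(Y_1,\dots,Y_k)$
when $X_1=z+\eta_1$ and the later transitions use $b_-$. Put $\Lambda^0_z=1$. Since $b_-$ is linear outside $G$,
\[
\Lambda_z^k=\E\big[n_{z+\eta_1}\otimes\Lambda^{k-1}_{\phi_0(z+\eta_1)}\big]
+\int_Gf_\eta(x-z)\;n_x\otimes\big(\Lambda^{k-1}_{b_-(x)}-\Lambda^{k-1}_{\phi_0x}\big)\,dx .
\]
We claim that $\|\partial_z^j\Lambda_z^k\|_1\le B^jj!$ for all $j$, $k$ and $z\in J$, with a fixed $B$. Assume this for
$k-1$ and let $j\ge1$. By \textbf{(S)} and Leibniz's rule, the $j$th derivative of the first term has norm at most
$(A+\phi_0B)^jj!$. By (\ref{ana}), that of the second has norm at most $A_1^jj!$, where $A_1$ does not depend on $B$, $k$ or
$\omega$. The claim follows with $B=(A+A_1)/(1-\phi_0)$.

\emph{Changing one transition.} Let $\Pb^{(t)}$ be the law of $(Y_{-n},\dots,Y_n)$ when the transitions from times $i<t$ use
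$b_+$ and those from times $i\ge t$ use $b_-$. For $-n\le t<n$, we compare $\Pb^{(t+1)}$ and $\Pb^{(t)}$ on a test function
$T$ with $|T|\le1$. Condition on all variables up to time $t-1$. Then $X_t$ has density $f_\eta(\cdot-z')$ for some $z'\in J$,
and $T$ becomes a function of $(Y_t,\dots,Y_n)$. The two conditional expectations differ by
\begin{equation}\label{one}
\int_G\big[F(x,b_+(x))-F(x,b_-(x))\big]dx,\qquad F(x,z)=f_\eta(x-z')\int T\;n_x\otimes\Lambda_z^{n-t}.
\end{equation}
By the preceding bounds, $|\partial_x^i\partial_z^jF|\le C^{i+j+1}i!\,j!$ on $G\times J$. Define
\[
\Psi(x,s)=F\big(x,\phi_0x+\delta\chi(x)\cos s\big)-F\big(x,\phi_0x-\delta\chi(x)\cos s\big).
\]
This function is smooth, vanishes for $x$ outside the support of $\chi$, and satisfies
$|\partial_x^j\Psi|\le C^{j+1}(j!)^{\gamma'}$. Since $\Psi(x,s+\pi)=-\Psi(x,s)$, its Fourier series in $s$ has no constant
term: $\Psi=\sum_{k\ne0}\Psi_k(x)e^{\im ks}$. Each $\Psi_k$ obeys the same bounds as $\Psi$. Substitute $s=\omega(x-x_*)$ and
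integrate by parts $j$ times in each term. Then (\ref{one}) is bounded in absolute value by
\[
\sum_{k\ne0}\min_j\frac{C^{j+1}(j!)^{\gamma'}}{|k\omega|^j}\le C\exp(-c\,\omega^{1/\gamma'}).
\]

\emph{Conclusion.} On $(Y_1,\dots,Y_n)$, $\Pb^{(n)}$ is the stationary law under $b_+$. Driving both chains with the same
innovations shows that $\Pb^{(-n)}$ is within $C\phi^n$ of the stationary law under $b_-$. The two hypotheses are therefore at
total variation distance at most $Cn\exp(-c\,\omega^{1/\gamma'})+C\phi^n$. This tends to zero for $\omega=(C_5\log n)^{\gamma'}$
with $C_5$ large. Since $b_+(x_*)-b_-(x_*)=2\delta$, we get $\mathcal R_n(\rho)\ge\exp\{-C(\log n)^{\gamma'/\gamma}\}$ for $n$
large. As $\gamma'>1$ is arbitrary, (ii) follows.\qed

\subsection{Lower bound above the threshold}

Fix $\phi_0\in(\rho,\phi)$ and a small constant $c_0>0$, to be chosen below. Put
\[
\omega=\sqrt{\log n},\qquad L=\lfloor e^{c_0\log^2\omega}\rfloor,\qquad\delta=n^{-1/2}L^{1/8},\qquad
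b_t(x)=\phi_0x+t\cos(\omega x)\quad(0\le t\le\delta).
\]
We have $\omega^j\le e^\omega j!$ and $\delta e^\omega\to0$. So for $n$ large, $(b_t,\sigma)\in\Theta_\rho$, and the associated
interval contains $0$. Since $b_t(0)=t$, it suffices to show that the laws of the sample at $t=0$ and $t=\delta$ are at total
variation distance at most $1/2+o(1)$.

\emph{Independent blocks.} Cover $\{1,\dots,n\}$ by $\lceil n/L\rceil$ consecutive blocks of length $L$. Let
$g=\lceil2\log n/\log(1/\phi)\rceil$, which is $o(L)$. On each block, replace $X$ by the chain started from $0$ at $g$ steps
before the end of the previous block, with the same innovations. This changes the law of the sample by at most
$AnU\phi^g=o(1)$. We also reveal the $g$ innovations preceding each block; their law does not depend on $t$. Given these
innovations, the blocks are independent.

Fix a block and the revealed values. Let $p_t(y)=\E\prod_if_\eps(y_i-X_i(t))$ be the conditional density of the $L$ observations
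of this block. Dots denote derivatives in $t$. Differentiating the recursion gives $|\dot X_i|\le C$ and $|\ddot X_i|\le C\omega$.
Hence $\|\ddot p_t\|_1\le C(L^2+L\omega)\le1/\delta$.

\emph{The derivative at $t=0$.} Let $|T|\le1$ and $\bar T(x)=\E T(x+\eps)$ for $x\in\R^L$. By \textbf{(S)}, the partial
derivatives of $\bar T$ of order $j$ are bounded by $A^jj!$. At $t=0$ the chain is linear, and
\[
\int T\dot p_0=\sum_s\sum_{i>s}\phi_0^{\,i-1-s}\,\E\big[\cos(\omega X_s)\,\partial_i\bar T(X)\big].
\]
Here $i$ runs over the block and $s$ takes $L+g$ values. Each $s$ contributes at most $C$.

Let $k=\lfloor\log\omega/(2\log(1/\phi_0))\rfloor$. For all but $2g+k$ values of $s$, none of $\eta_s,\dots,\eta_{s-k+1}$ has
been revealed. These variables enter $\omega X_s$ with coefficients $\omega\phi_0^j\ge\sqrt\omega$. Put
$\beta_*=\min(\alpha,\beta,1)$. By \textbf{(B)}, the functions $f_\eta\mathbf 1_{(-\infty,x]}$ have $\mathbb L_1$ modulus of
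continuity of order $\beta_*$, uniformly in $x$. Hence $|\int_{-\infty}^xe^{\im\vartheta y}f_\eta(y)dy|\le C\vartheta^{-\beta_*}$
for $\vartheta\ge1$. An integration by parts gives, for smooth $W$,
\[
\Big|\int e^{\im\vartheta y}W(y)f_\eta(y)\,dy\Big|\le C\vartheta^{-\beta_*}\big(\sup|W|+\sup|W'|\big).
\]
Apply this successively in the $k$ variables. Differentiation in $\eta_u$ acts on $\bar T$ as
$\sum_{v\ge u}\phi_0^{v-u}\partial_v$, so all the derivatives that appear are bounded by $C^{k+1}(k+1)!$. Thus
\[
\big|\E[\cos(\omega X_s)\,\partial_i\bar T(X)]\big|\le C^{k+1}(k+1)!\;\omega^{-\beta_*k/2}\le1/L,
\]
provided that $c_0$ is small enough. It follows that $\|\dot p_0\|_1\le C(g+k)$, and so $\|\dot p_t\|_1\le C\log n$ for $t\le\delta$.

\emph{Fisher information.} The score $S_t=\dot p_t/p_t$ is a conditional expectation of
$-\sum_i\dot X_i\,(f_\eps'/f_\eps)(\eps_i)$. Given the chain, this is a sum of $L$ independent centered variables. Hence
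$\E S_t^4\le CL^2$. By H\"older's inequality,
\[
\E S_t^2\le(\E|S_t|)^{2/3}(\E S_t^4)^{1/3}\le C(L\log n)^{2/3}.
\]
Summing over the blocks, the total information is at most $Cn(\log n)^{2/3}L^{-1/3}\le nL^{-1/4}$. The total variation distance
between $t=0$ and $t=\delta$ is therefore at most $\frac12\delta(nL^{-1/4})^{1/2}=\frac12$. This proves (i).\qed

\section{Proofs for the Applications}

\subsection{Proof of Proposition \ref{examples}}

After an affine change of variable, the extreme points are $0$ and $1$, and $a=0$. We take $Q(t)=(1-t)^d$ with $d$ large. All
limits below are as $d\to\infty$ and are uniform in $\psi$. When $\nu$ has a density, we call it $f$.

(a) With $r=0$, $\int Q\psi\,d\nu\to\nu(\{0\})>0$.

(b) With $r=1$, $\int(Q\psi)'f=-f(0+)-\int_{(0,1)}Q\psi\,df\to-f(0+)\ne0$.

(c) Take $r=\lceil\alpha\rceil$ and $F=f^{(r-1)}$. Near $0$, $F(t)=t^{\alpha-r}\tilde v(t)$ with $\tilde v$ smooth and
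$\tilde v(0)>0$. Also $f^{(j)}(0+)=0$ for $j\le r-2$. For $d>r$ there are no boundary terms at $1$. For fixed $t_0\in(0,1)$,
integration by parts gives
\[
(-1)^{r-1}\int_0^1(Q\psi)^{(r)}f=\int_0^1(Q\psi)'F=-F(t_0)+\int_0^{t_0}(1-Q\psi)F'-\int_{t_0}^1Q\psi F' .
\]
The last integral tends to $0$. If $\alpha$ is an integer, $F'$ is bounded on $(0,t_0]$, and the right-hand side tends to
$-F(0)\ne0$. Otherwise $F(0+)=+\infty$, and we choose $t_0$ such that $F'<0$ on $(0,t_0]$. Then
$\int_0^{t_0}(1-Q\psi)F'\le\int_0^{t_0}(1-Q)F'\to-\infty$ by monotone convergence.\qed

\subsection{Checking the assumptions on the noise}\label{noises}

Both noises have a finite exponential moment, which gives \textbf{(N)}. Both densities are entire, and the density of
$\log\zeta_1^2$ is $(2\pi)^{-1/2}\exp(y/2-e^y/2)$. For $|t|\le1$, the integral $\int|f_\eps(y+\im t)|dy$ equals
$e^{t^2/(2\sigma_\eps^2)}$ in the Gaussian case and $(\cos t)^{-1/2}$ in the SV case. Cauchy's formula on unit circles gives
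$\|f_\eps^{(j)}\|_1\le Cj!$. The scores are $-\eps_1/\sigma_\eps^2$ and $(1-\zeta_1^2)/2$, which have finite fourth moments.
Hence \textbf{(S)} holds.

\subsection{Proof of Proposition \ref{blocks}}

Fix $\sigma$ and $\phi_0\in(1/2,\phi)$. Choose $x_0>0$ such that $[-2x_0,2x_0]$ lies in the interval associated with
$x\mapsto\phi_0x$. Let $D=\lceil C_6\log n\rceil$ and $N=(D+1)^k+1$. For $t\in\R^N$ with Euclidean norm
$|t|=\exp(-C_7N^{1/\gamma})$, set
\[
b_t(x)=\phi_0x+\sum_{j=1}^Nt_j\cos(j\pi x/x_0).
\]
The $i$th derivative of the sum is at most $\sqrt N|t|(\pi N/x_0)^i\le|t|e^{CN^{1/\gamma}}(i!)^\gamma$. So for $C_7$ and $n$ large,
$(b_t,\sigma)\in\Theta_{1/2}$ and the associated interval contains $[-x_0,x_0]$. By Parseval's identity,
$|b_t-b_{-t}|_{0,[-x_0,x_0]}\ge|t|$.

Map $t$ to the vector of differences, between $b_t$ and $b_{-t}$, of the moments $\E[X_1^{w_1}\cdots X_k^{w_k}]$ with
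$0\le w_i\le D$. This map is continuous and odd, from a sphere of $\R^N$ to $\R^{N-1}$. By the Borsuk--Ulam theorem it vanishes
at some $t$. We take $b_\pm=b_{\pm t}$.

Let $|T|\le1$ and $\bar T(x)=\E T(x+\eps)$ on $\R^k$. By \textbf{(S)} and Jackson's theorem, $\bar T$ is, in each variable
separately, within $Ce^{-cD}$ of a polynomial of degree $D$ on $[-U,U]$. Interpolation at the Chebyshev nodes has norm at most
$C\log D$. Interpolating in each variable in turn, we approximate $\bar T$ on $[-U,U]^k$ within $(C\log D)^ke^{-cD}$ by a
polynomial of degree at most $D$ in each variable. This polynomial has the same mean under $b_+$ and $b_-$. The total variation
distance is thus at most $n^{-2}$ if $C_6$ is large. The last assertion follows from Le Cam's bound.\qed

\subsection{Proof of Proposition \ref{gauss}}

Repeat Appendix \ref{below} with any $\phi_0\in(\rho,\phi)$, with $I=J=\R$, $G=[-1,1]$ and $x_*=0$. The condition $\phi_0<1/2$ was
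used only to obtain (\ref{ana}), and the Gaussian density satisfies this bound on the whole line. For $\omega$ large,
$b_\pm'\ge\rho$. The final coupling needs only that the stationary laws have bounded first moments.\qed

\end{document}
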